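# How Many Equations Can a Kaczmarz Round Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddock and Needell proposed solving sparsely corrupted linear systems in rounds. Each round performs $k$ randomized Kaczmarz projections and then deletes the $d$ equations with the largest residuals. We ask how large $d$ can be. For tall Gaussian $m\times n$ systems and $d\gtrsim n\log m$, the number of adversarial corruptions that the unmodified method tolerates is of order
$$\min\Big\{m,\ \frac{m^2}{d\min\{k,m\}}\Big\},$$
with matching upper and lower bounds. Thus plain Kaczmarz projections can remove a constant fraction of corrupted equations. The variants that postpone deletion until the end cannot go beyond order $m/n$. For general matrices we give a guarantee in which the condition number enters only through the length of a round.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have unit rows and full column rank, with $m\gg n$. We observe $\mathbf b=A\mathbf x^*+\mathbf b_C$, where $\mathbf b_C$ has $s$ nonzero entries of unrestricted size. Such errors model failed sensors and faulty transmissions. We wish to locate the corrupted equations and recover $\mathbf x^*$ while handling one row at a time.

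The randomized Kaczmarz (RK) method repeatedly picks a uniformly random row $j$ and sets
$$\mathbf x\leftarrow \mathbf x+(b_j-\mathbf a_j^T\mathbf x)\mathbf a_j .$$
It converges linearly on consistent systems [SV09]. On inconsistent systems it only reaches a neighborhood of the solution, whose radius grows with the errors [Nee10, ZF13].

Haddock and Needell [HN19] use RK as a detector. If $\|\mathbf x-\mathbf x^*\|$ is less than half of the smallest corruption, then the largest residuals are exactly the corrupted ones. They call this ball the *detection horizon*. A round of sufficiently many steps $k$ is likely to reach it provided that no corrupted row is sampled, an event of probability $(1-s/m)^k$. With $W$ independent rounds, their guarantee is therefore informative only for $s\lesssim (m/k)\log W$. They also propose a method that deletes rows after every round. It performs well in their experiments, but they leave it unanalyzed because its rounds are dependent.

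Later work changed the iteration itself. Quantile RK refuses to project onto rows with large residuals, and it tolerates a constant fraction of corruptions on well-conditioned random matrices [HNRS22, Ste23]. There are subsampled [CCMW25, CLNY26], weighted [CCH+26] and averaged [SR26] versions. The whitelist method of [SHR26] also discards rows, but relies on the quantile test for convergence. To our knowledge, there is no guarantee for the deletion method of [HN19], and no lower bound for any of the methods in that paper.

Each round requires a pass over the data, so one would like to delete many rows per round. On the other hand, the supply of rows is finite. We ask how the number of deletions per round limits the number of corruptions that can be found.

### 1.1. Contribution

We answer this question up to absolute constants for tall Gaussian systems (Theorems 2 and 3). In the worst case, a round of $k\le m$ projections can see about $m/k$ corruptions, and deleting many more rows than this is wasteful. With $d\asymp m/k$, the method removes a constant fraction of corruptions, even though its iterates may lie far outside the detection horizon.

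Theorem 4 shows that deletion between rounds is what makes this possible. Theorem 1 treats arbitrary matrices. On tall systems from the correlated ensemble of [HN19], it allows order $m/\log m$ corruptions, where the quantile guarantees of [Ste23, SR26, CLNY26] allow $O(m/n^2)$.

### 1.2. Notation

We write $\epsilon_i$ for the entries of $\mathbf b_C$, $I$ for its support, $s=|I|\ge1$, and $\epsilon^*=\min_{i\in I}|\epsilon_i|$. Rows outside $I$ are *clean*. The submatrix with rows in $S$ is $A_S$. Set
$$\kappa=\frac{m}{\sigma_{\min}^2(A)},\qquad \mu(h)=\max_{|S|\le h}\ \max_{\mathbf x\ne\mathbf 0}\frac{\|A_S\mathbf x\|^2}{\|A\mathbf x\|^2}.$$
The function $\mu$ depends only on the column space of $A$, and $\mu(h)\ge h/m$ for integers $h\le m$. We also set
$$k_0=4\kappa\log\!\big(100m\kappa(1+\|\mathbf x^*\|/\epsilon^*)\big),\qquad g=\min\Big\{\Big\lceil\frac d{16}\Big\rceil,\Big\lceil\frac m{32k}\Big\rceil\Big\}.$$
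A *normalized Gaussian matrix* has independent rows that are uniform on the unit sphere. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2. Deleting equations outside the detection horizon

We study the following method exactly as it appears in [HN19]. Ties are broken arbitrarily, and $Wd\le m-n$.

> **Multiple Round Kaczmarz with Removal (MRKwR).** Start with $R=[m]$ and repeat $W$ times:
> 1. Run $k$ steps of RK on $(A_R,\mathbf b_R)$ from $\mathbf 0$, obtaining $\mathbf x_k$.
> 2. Delete from $R$ the $d$ rows with the largest $|\mathbf a_i^T\mathbf x_k-b_i|$.
>
> Then solve $A_R\mathbf x=\mathbf b_R$.

The other two methods of [HN19] run every round on the full system and delete the recorded rows at the end. MRKwoR records the $d$ largest residuals in each round. MRKwoRUS records the $d$ largest among the rows not yet recorded.

A method *succeeds* if it deletes every corrupted row. In all of our positive results the surviving rows have rank $n$, so success returns $\mathbf x^*$ exactly.

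The intuition is as follows. A round usually misses the $g-1$ largest corruptions. The other corruptions perturb the iterate, but the perturbation is spread over all $m$ residuals, so the largest corruptions still stand out. Once they are deleted, the next ones become visible.

This picture fails when many corruptions have similar sizes, because the extreme values of the perturbation then exceed them. In that case we measure progress by a trimmed least squares error.

### 2.1. Main Results

Lemma 1 describes a round in which the largest corruptions stand out, and Lemma 2 describes the remaining rounds. All proofs are in the appendix.

If $R$ contains at least $g$ corrupted rows, let $\tau$ be the $g$th largest of the $|\epsilon_i|$, $i\in R$. Let $H$ be the sum of the $\epsilon_i^2$, $i\in R$, with the $g-1$ largest terms omitted.

**Lemma 1.** *Let $k\ge k_0$ and $\mu(m-|R|+d)\le1/2$.*

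*(a) If $R$ contains fewer than $g$ corrupted rows, then a round deletes all of them with probability at least $1/2$.*

*(b) Otherwise, if*
$$\mu(g)H\le g\tau^2/200,\tag{1}$$
*then a round deletes at least $g/2$ corrupted rows with probability at least $1/2$.*

**Theorem 1.** *Suppose that $k\ge k_0$, $\mu(g)\le g/(200s)$, $\mu(Wd)\le1/2$ and $W\ge 8s/g$. Then MRKwR succeeds with probability at least $1-e^{-W/8}$.*

**Corollary 1.** *There are absolute constants $\gamma,c,C>0$ with the following property. Form $A$ by normalizing $m$ independent copies of a Gaussian vector with any mean and any nonsingular covariance. Outside an event of probability $e^{-n}$, if the unnormalized rows have norms within a factor of two of each other, then the following holds. Whenever $k\ge k_0$, $m\ge\max\{nk,C\}$ and $s\le cm/\log m$, MRKwR with $d=16\lceil m/(32k)\rceil$ and $W=\lfloor\gamma m/d\rfloor$ succeeds with probability at least $1-e^{-W/8}$.*

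For normalized Gaussian matrices we can remove the logarithm. Consider the conditions
$$\begin{gathered}n\ge C\log^9m,\qquad k\ge Cn\log\!\big(m(1+\|\mathbf x^*\|/\epsilon^*)\big),\\ Cn\log m\le d\le cm,\qquad s\le c\min\Big\{m,\frac{m^2}{d\min\{k,m\}}\Big\}.\end{gathered}\tag{G}$$
Define
$$\Phi(R)=\min_{\mathbf x,\ T\subset R,\ |T|\le2g}\ \sum_{i\in R\setminus T}(\mathbf a_i^T\mathbf x-b_i)^2,\qquad \Psi(\lambda)=\sum_{i:\,|\epsilon_i|\le4\lambda}\epsilon_i^2 .$$
Here $\Phi$ is the least trimmed squares value [Rou84]. It does not increase when rows are deleted, and the method never computes it.

**Lemma 2.** *There are absolute constants $\gamma,c,C>0$ such that, with probability at least $1-3/m$, a normalized Gaussian matrix has the following property for all $\mathbf x^*,\mathbf b_C,k,d$ satisfying (G).*

*Suppose that $m-|R|+d\le\gamma m$, that $R$ contains at least $g$ corrupted rows, and that (1) fails. Then there is $\lambda=\lambda(R)\in\{2^j:j\in\mathbb Z\}$ with $\Phi(R)\le8\Psi(\lambda)$ such that a round decreases $\Phi$ by at least $d\lambda^2/8$ with probability at least $1/2$.*

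**Theorem 2.** *With probability at least $1-3/m$, a normalized Gaussian matrix has the following property. For all $\mathbf x^*,\mathbf b_C,k,d$ satisfying (G), MRKwR with $W\ge W_0:=\lfloor\gamma m/d\rfloor$ succeeds with probability at least $1-e^{-W_0/8}\ge0.99$.*

Both the locations and the values of the corruptions may depend on $A$. The next theorem shows that the bound on $s$ is sharp.

**Theorem 3.** *Let $n\ge2$. Almost surely, a normalized Gaussian matrix has the following property. For all $\mathbf x^*$, $s\le m$, $k$, $d$ and $W$ with $N:=m-Wd\ge n$, there is a corruption with $s$ nonzero entries and $\epsilon^*\ge\|\mathbf x^*\|$ on which MRKwR succeeds with probability at most*
$$\frac{2m}{s}\Big(\frac Wk+\frac{\log(m/N)}d+\frac2N\Big).$$
*If $Wd\le m/2$, this is at most $7m^2/(sd\min\{k,m\})$.*

**Theorem 4.** *In the setting of Theorem 3, each of MRKwoR and MRKwoRUS admits such a corruption on which it succeeds with probability at most*
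$$We^{-k\lfloor s/2\rfloor/m}+e^{-sN/(2m)}.$$

So the range $s\lesssim(m/k)\log W$ of [HN19] is the true one for independent rounds. The only addition is a term $m/N$, which accounts for the surviving rows being clean by luck.

## 3. Consequences

### 3.1. Implementation considerations

Let $A$ be normalized Gaussian with $n\ge C\log^9m$. Let $k$ be a large constant times $n\log m$, and let $m\ge Cnk\log m$. Allow half of the rows to be deleted, and take the worst case over corruptions with $\epsilon^*\ge\|\mathbf x^*\|$. Theorems 2–4 give the following.

| Method | Rows per round | Corruptions tolerated |
|---|---|---|
| MRKwoR, MRKwoRUS | any | $O(m/n)$ |
| MRKwR | $d=s$ | $\Theta(m/\sqrt k)$ |
| MRKwR | $d\asymp m/k$ | $\Theta(m)$ |

The choice $d\approx s$ suggested in [HN19] thus loses a factor of $\sqrt k$. The better choice $d\asymp m/k$ requires no estimate of $s$.

Longer rounds can also hurt. For fixed $d\ge m/k$, the tolerance decays like $1/k$ until $k$ reaches $m$. A longer round is more likely to sample a very large corruption, which hides all the smaller ones.

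### 3.2. Comparison to Existing Methods

The deterministic conditions for quantile methods in [Ste23, Main Theorem], [SR26, Theorem 1] and [CLNY26, Theorem 3.4] each imply
$$s<\frac m4\Big(\frac{\sigma_{\min}(A)}{\sigma_{\max}(A)}\Big)^4 .$$
The correlated ensemble of [HN19] has independent $\mathcal N(1,0.5)$ entries before normalization. When $n\ge C\log m$ and $m\ge Cn$, with high probability it has comparable row norms, $\sigma_{\max}^2\asymp m$ and $\sigma_{\min}^2\asymp m/n$. Those conditions then allow only $s=O(m/n^2)$.

Corollary 1 allows $s\asymp m/\log m$ once $m\ge Cn^2\log m$, provided that $\|\mathbf x^*\|/\epsilon^*$ is polynomial in $m$. This compares guarantees, and we do not claim that quantile methods fail on these systems. On isotropic matrices, quantile RK already handles a constant fraction with $m\ge Cn$, which is fewer rows than Theorem 2 needs.

Among methods that operate on the whole system, $\ell_1$ minimization [CT05] and hard thresholding [BJK15] tolerate a constant fraction of corruptions. Deleting the largest residual of an *exact* least squares fit is a form of orthogonal matching pursuit [PBT15]. Our dyadic count of rounds is in the spirit of Zhang's analysis of that algorithm [Zha11]. The additional difficulty here is that RK fluctuates around the least squares fit by as much as the residual itself, in $\ell_2$ norm. The scale $m/k$ is familiar from Clarkson's sampling argument [Cla95].

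## 4. Conclusion

We have determined the trade-off between round length, deletions per round and the number of corruptions for Kaczmarz with removal on tall Gaussian systems. The sharp result requires $d\gtrsim n\log m$, so it yields a constant fraction only when $m\gtrsim n^2\log^2m$. We do not know whether $d=1$ achieves a constant fraction when $m\asymp n$. We have not optimized the constants or the exponent $9$ in (G), and we report no experiments.

## Appendix A. Proofs of Main Results

Implied constants do not depend on the constants $c,C$ of (G). We choose $\gamma$ small first, then $c$ small, and then $C$ large. In particular, (G) forces $m$ and $n$ to be large.

### A.1. RK on an inconsistent system

Run RK from $\mathbf 0$ on a set $R'$ of rows, with sampled indices $j_1,\dots,j_k$. Let $P_j=\mathrm{Id}-\mathbf a_j\mathbf a_j^T$ and $Q=P_{j_k}\cdots P_{j_1}$. Fix a reference point $\bar{\mathbf x}$, and put $\boldsymbol\rho=A_{R'}\bar{\mathbf x}-\mathbf b_{R'}$ and $\mathbf w_t=\mathbf x_t-\bar{\mathbf x}$. Then
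$$\mathbf w_t=P_{j_t}\mathbf w_{t-1}-\rho_{j_t}\mathbf a_{j_t},\tag{2}$$
and so
$$\mathbf w_k=-Q\bar{\mathbf x}+\tilde{\mathbf w},\qquad \tilde{\mathbf w}=-\sum_{t=1}^k\rho_{j_t}P_{j_k}\cdots P_{j_{t+1}}\mathbf a_{j_t}.$$
Let $\zeta=e^{-k/(4\kappa)}$. For $k\ge k_0$,
$$\zeta\le\frac1{100m\kappa},\qquad \zeta\|\mathbf x^*\|\le\frac{\epsilon^*}{100m\kappa}.\tag{3}$$

**Lemma 3.** *If $k\ge k_0$ and $\mu(m-|R'|)\le1/2$, then $\mathbb E\|Q\bar{\mathbf x}\|^2\le\zeta^2\|\bar{\mathbf x}\|^2$ and*
$$(\mathbb E\|A\mathbf w_k\|^2)^{1/2}\le\tfrac32\|\boldsymbol\rho\|+\sqrt m\,\zeta\|\bar{\mathbf x}\|.$$

*Proof.* For all $\mathbf x$ we have $\|A\mathbf x\|^2\le2\|A_{R'}\mathbf x\|^2$, so $\sigma_{\min}^2(A_{R'})\ge m/(2\kappa)$. As in [SV09], this gives $\mathbb E\|P_j\mathbf x\|^2\le(1-\frac1{2\kappa})\|\mathbf x\|^2$. The first claim follows.

Extend the sampled indices to all integer times. By the same contraction, the series
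$$\mathbf Z_t=-\sum_{l\le t}\rho_{j_l}P_{j_t}\cdots P_{j_{l+1}}\mathbf a_{j_l}$$
converges in $L^2$. It is a stationary solution of (2). The two terms in (2) are orthogonal, so
$$\|\mathbf Z_t\|^2=\|\mathbf Z_{t-1}\|^2-(\mathbf a_{j_t}^T\mathbf Z_{t-1})^2+\rho_{j_t}^2 .$$
Taking expectations gives $\mathbb E\|A_{R'}\mathbf Z_t\|^2=\|\boldsymbol\rho\|^2$. Hence $\mathbb E\|A\mathbf Z_t\|^2\le2\|\boldsymbol\rho\|^2$ and $\mathbb E\|\mathbf Z_t\|^2\le2\kappa\|\boldsymbol\rho\|^2/m$.

Now $\mathbf w_k=\mathbf Z_k-Q(\bar{\mathbf x}+\mathbf Z_0)$, where $\mathbf Z_0$ is independent of $Q$. Since $\|A\|\le\sqrt m$,
$$(\mathbb E\|A\mathbf w_k\|^2)^{1/2}\le(\sqrt2+\zeta\sqrt{2\kappa})\|\boldsymbol\rho\|+\sqrt m\,\zeta\|\bar{\mathbf x}\|.$$
The second claim follows from (3). ∎

**Lemma 4.** *If $\bar{\mathbf x}$ is a least squares solution on $R'$ and $\boldsymbol\rho\ne\mathbf 0$, then for every unit vector $\mathbf v$ and every $t>0$,*
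$$\mathbb P(|\mathbf v^T\tilde{\mathbf w}|>t)\le3\exp\big(-t/(2\|\boldsymbol\rho\|_\infty)\big).$$

*Proof.* Set $\mathbf v_k=\mathbf v$ and $\mathbf v_{l-1}=P_{j_l}\mathbf v_l$. Then $\mathbf v^T\tilde{\mathbf w}=\sum_lX_l$, where $X_l=-\rho_{j_l}\mathbf a_{j_l}^T\mathbf v_l$.

The normal equations say that $\sum_{j\in R'}\rho_j\mathbf a_j=\mathbf 0$. Hence $\mathbb E[X_l\mid j_{l+1},\dots,j_k]=0$. Moreover,
$$\sum_l(\mathbf a_{j_l}^T\mathbf v_l)^2=\|\mathbf v_k\|^2-\|\mathbf v_0\|^2\le1 .$$
For $\alpha=\pm1/(2\|\boldsymbol\rho\|_\infty)$ we therefore have $\sum_l\alpha^2X_l^2\le1/4$ surely. Using $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we obtain
$$\mathbb Ee^{\alpha\sum_lX_l}\le e^{1/4}\,\mathbb E\prod_l(1+\alpha X_l)=e^{1/4}.$$
Apply Markov's inequality for each sign of $\alpha$. ∎

### A.2. General matrices

*Proof of Lemma 1.* Let $T$ consist of the $g-1$ most corrupted rows of $R$, or of all its corrupted rows in case (a). Since $\mu(h)\ge h/m$, we have $|R|\ge m/2$. The round thus samples a row of $T$ with probability at most $(g-1)k/|R|\le1/16$.

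Condition on the round avoiding $T$. It is then a run of RK on $R'=R\setminus T$. Apply Lemma 3 with $\bar{\mathbf x}=\mathbf x^*$, and write $\mathbf z=\mathbf x_k-\mathbf x^*$.

(a) Here $\mathbf z=-Q\mathbf x^*$. By (3), $\|\mathbf z\|<\epsilon^*/2$ with probability at least $0.99$. In that event every corrupted residual exceeds every clean one. Since $g\le d$, all corrupted rows are deleted.

(b) Here $\|\boldsymbol\rho\|^2=H\ge(\epsilon^*)^2$, so $\mathbb E\|A\mathbf z\|^2\le2.3H$. With probability at least $3/4$ we have $\|A\mathbf z\|^2\le10H$.

In that event fewer than $g/4$ rows satisfy $|\mathbf a_i^T\mathbf z|\ge\tau/2$. Otherwise $\lceil g/4\rceil$ such rows would give
$$g\tau^2/16\le10\mu(g)H\le g\tau^2/20 .$$
So more than $3g/4$ rows of $R$ have residual above $\tau/2$, and fewer than $g/4$ clean rows do. Since $d\ge g$, at least $g/2$ deleted rows are corrupted. Finally, $\frac{15}{16}\cdot\frac34>\frac12$. ∎

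*Proof of Theorem 1.* Since $H\le s\tau^2$, condition (1) holds whenever $\tau$ is defined. Call a round *productive* if it deletes at least $g/2$ corrupted rows or leaves none behind. By Lemma 1, each round is productive with probability at least $1/2$, conditionally on the past.

If the method fails, then fewer than $2s/g\le W/4$ rounds are productive. By the Azuma–Hoeffding inequality, this has probability at most $e^{-W/8}$. ∎

### A.3. Random matrices

We use [Ver12, Theorem 5.39]. It states that an $h\times n$ matrix with independent isotropic subgaussian rows has all its singular values within $C'\sqrt n+t$ of $\sqrt h$, with probability at least $1-2e^{-c't^2}$. The constants $C',c'$ depend only on the subgaussian norm.

Apply this to the whole matrix with $t^2\asymp n$, and to every set of $h$ rows with $t^2\asymp h\log(em/h)+n$. Suppose $m/n$ exceeds a large constant. By a union bound, with probability at least $1-e^{-n}$,
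$$\mu(h)\lesssim\frac{h\log(em/h)+n}{m}\qquad(1\le h\le m).\tag{4}$$
For a normalized Gaussian matrix, the rows $\sqrt n\,\mathbf a_i$ are isotropic and subgaussian. The same event then also gives $\kappa\le2n$.

*Proof of Corollary 1.* Multiply the unnormalized rows by the inverse square root of their second moment matrix. This makes them isotropic, with subgaussian norm bounded by an absolute constant, and it does not change $\mu$. Normalizing the rows changes $\mu$ by a factor of at most four. So (4) holds for $A$.

We have $g=d/16\ge n/32$, so $\mu(g)\lesssim g\log m/m$. Also $\mu(\gamma m)\le1/2$ for small $\gamma$, and $W\ge\gamma m/(2d)\ge8s/g$. Theorem 1 applies. ∎

From now on write $\mathbf a_i=\mathbf y_i/\|\mathbf y_i\|$, where the $\mathbf y_i$ are independent standard Gaussian vectors. By Gaussian concentration, with probability at least $1-1/m$,
$$\Big|\frac{\sqrt n}{\|\mathbf y_i\|}-1\Big|\le\delta\quad\text{for all }i,\qquad\text{where }\delta\asymp\sqrt{\frac{\log m}n}.\tag{5}$$
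Let $q(\theta)=\mathbb P(\mathcal N(0,1)>\theta)$.

Part (ii) of the next lemma says that a dense set of rows cannot avoid the caps around many nearly orthogonal directions.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that the following hold with probability at least $1-1/m$.*

*(i) If $d\ge C_0n\log m$ and $q(\theta_0)=d/(32m)$, then for every unit vector $\mathbf v$, at most $d/4$ indices satisfy $|\mathbf y_i^T\mathbf v|>\theta_0$.*

*(ii) Let $0<p\le1$ and $\theta\ge0$ satisfy $p^2q(\theta)m\ge C_0n\log m$. Then $L:=\lceil128/(pq(\theta))\rceil\le m$. Let $\mathbf v_1,\dots,\mathbf v_L$ be unit vectors with*
$$|\mathbf v_j^T\mathbf v_l|\le\eta:=c_0p/(1+\theta)^2\qquad(j\ne l).$$
*Then for every $B\subset[m]$ with $|B|\ge pm$ and all signs $\xi_i$, some $j$ satisfies*
$$\#\{i\in B:\xi_i\mathbf y_i^T\mathbf v_j>\theta\}\ge pq(\theta)m/4 .$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. It implies that, with probability at least $1-\delta'$, every set $\mathcal S$ in a class with growth function $\Pi$ satisfies
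$$\#\{i:\mathbf y_i\in\mathcal S\}\le2m\,\mathbb P(\mathbf y\in\mathcal S)+4\log\big(4\Pi(2m)/\delta'\big).$$
Put $f(\mathbf y)=\#\{j\le L:\mathbf y^T\mathbf v_j>\theta\}$. Consider the sets $\{f<t\}$ and their complements, over all choices of $\mathbf v_j,\theta,t$. They are determined by $L$ halfspaces, so Sauer's lemma gives $\log\Pi(2m)\lesssim nL\log m$. After a union bound over $L\le m$, all these sets satisfy
$$\#\{i:\mathbf y_i\in\mathcal S\}\le2m\,\mathbb P(\mathbf y\in\mathcal S)+O(nL\log m).\tag{6}$$
Part (i) follows by taking $L=1$ and the vectors $\pm\mathbf v$.

For (ii), write $q=q(\theta)$, and note that $L\le129pm/(C_0n\log m)$. For standard normals $X,Y$ with correlation $r$,
$$\frac{\partial}{\partial r}\mathbb P(X>\theta,Y>\theta)=\frac{e^{-\theta^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$
Also $q\gtrsim e^{-\theta^2/2}/(1+\theta)$ and $\eta\theta^2\le1$. So the covariance of two distinct indicators in $f$ is at most $O(\eta(1+\theta)^2q^2)$. Since $\mathbb Ef=Lq$, Chebyshev's inequality gives
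$$\mathbb P(f<Lq/2)\le\frac4{Lq}+O(\eta(1+\theta)^2)\le\frac p{16}.$$
By (6), at most $pm/4$ indices have $f(\mathbf y_i)<Lq/2$. The same holds for $f(-\mathbf y_i)$. Therefore
$$\sum_{i\in B}f(\xi_i\mathbf y_i)\ge pmLq/4 .$$
Averaging over $j$ completes the proof. ∎

### A.4. The sharp guarantee

We work on the events of (4), (5) and Lemma 5. Together they have probability at least $1-3/m$. Choose $\gamma\le 1/2$ so that $\mu(\gamma m)\le1/40$. Under (G) we have $k\ge k_0$ and
$$\frac sg\le\frac{16s}d+\frac{32s\min\{k,m\}}m\le\frac{48cm}d.\tag{7}$$

*Proof of Lemma 2.*

**Step 1: consequences of the failure of (1).** By (4),
$$\tau^2\lesssim(\log m+n/g)H/m .$$
Since $H\le s\tau^2$, this gives $m\lesssim s\log m+sn/g$. By (7), $sn/g\le48cm/\log m$, so $s\gtrsim m/\log m$.

Substituting this into (7) and (G), and using that $c$ is small, we obtain
$$g\ge n,\qquad d\le m/n,\qquad\tau^2\lesssim H\log m/m.\tag{8}$$
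In particular $g\ge2$. The definition of $g$ then gives $g\le d/8$ and $g\le m/(16k)$.

**Step 2: the trimmed fit.** Let $(\bar{\mathbf x},T)$ attain $\Phi=\Phi(R)$, with $T$ consisting of the $2g$ largest residuals at $\bar{\mathbf x}$. Put
$$R'=R\setminus T,\qquad\mathbf u=\bar{\mathbf x}-\mathbf x^*,\qquad\rho_i=\mathbf a_i^T\mathbf u-\epsilon_i,\qquad\sigma^2=\Phi/m .$$
Let $\boldsymbol\epsilon'$ be the restriction of $\mathbf b_C$ to $R'$. The point $\bar{\mathbf x}$ is the least squares solution on $R'$, so
$$\tfrac12\|A\mathbf u\|^2\le\|A_{R'}\mathbf u\|^2=\langle\boldsymbol\epsilon',A_{R'}\mathbf u\rangle\le\sqrt{\mu(s)}\,\|\boldsymbol\epsilon'\|\,\|A\mathbf u\|.$$
Thus $\|A\mathbf u\|^2\le\|\boldsymbol\epsilon'\|^2/10$. Since $\Phi=\|\boldsymbol\epsilon'\|^2-\|A_{R'}\mathbf u\|^2$, we get
$$\Phi\ge0.9\|\boldsymbol\epsilon'\|^2,\qquad\|A\mathbf u\|^2\le\Phi/9.\tag{9}$$
By (8) and $g\le m/(16k)$, we have $(g+1)\tau^2\lesssim H/n$. Hence
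$$\|\boldsymbol\epsilon'\|^2\ge H-(g+1)\tau^2\ge H/2 .$$
It follows that $\sigma>0$ and $\epsilon^*\le\tau\lesssim\sigma\sqrt{\log m}$.

Fewer than $g$ rows of $R$ have $|\epsilon_i|>\tau$. Fewer than $g$ rows have $(\mathbf a_i^T\mathbf u)^2>\mu(g)\|A\mathbf u\|^2/g$, and this threshold is $O(\sigma^2\log m)$ by (4), (8) and (9). Since $T$ contains the $2g$ largest residuals,
$$\max_{i\in R'}|\rho_i|\lesssim\sigma\sqrt{\log m}.\tag{10}$$

**Step 3: the level $\lambda$.** Let $\lambda$ be the largest power of two with
$$\sum_{i\in R',\,|\rho_i|\ge\lambda}\rho_i^2\ge\Phi/2 .$$
Consider a row with $|\rho_i|<2\lambda$. Either $|\epsilon_i|\le4\lambda$, in which case we use $\rho_i^2\le2\epsilon_i^2+2(\mathbf a_i^T\mathbf u)^2$, or else $|\mathbf a_i^T\mathbf u|>2\lambda>|\rho_i|$. By the maximality of $\lambda$,
$$\Phi/2<2\Psi(\lambda)+2\|A\mathbf u\|^2 .$$
With (9) this gives $\Phi\le8\Psi(\lambda)$, as claimed. Since $\Psi(\lambda)\le16s\lambda^2$, we also get $\lambda/\sigma\ge(128c)^{-1/2}$.

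For some $j\ge0$, the rows of $R'$ with $2^j\lambda\le|\rho_i|<2^{j+1}\lambda$ contribute at least $2^{-j-2}\Phi$ to $\Phi$. Set
$$K=2^j\lambda/\sigma,\qquad B=\{i\in R':|\rho_i|\ge K\sigma\},\qquad p=1/(16K^3).$$
Then $K\ge2^j$, so $|B|\ge m/(16\cdot2^jK^2)\ge pm$.

By taking $c$ small, we may assume that $K$ exceeds any given absolute constant. By (10), $K\lesssim\sqrt{\log m}$. So $p\gtrsim\log^{-3/2}m$, and (8) gives $|B|\ge2d$.

**Step 4: the size of the fluctuation.** The round avoids $T$ with probability at least $1-2gk/|R|\ge3/4$. Condition on this event, and use the notation of Section A.1. Write
$$\mathbf w=\mathbf x_k-\bar{\mathbf x},\qquad\nu=\|\mathbf w\|/\sqrt n .$$
By (9), $\|\mathbf u\|\le\sigma\sqrt n$. Together with (3) and $\epsilon^*\lesssim\sigma\sqrt{\log m}$, this gives $\zeta\|\bar{\mathbf x}\|\le\sigma/(100\sqrt m)$.

Lemma 3 now yields $\mathbb E\|A\mathbf w\|^2\le4m\sigma^2$, and so $\mathbb E\nu^2\le8\sigma^2$. By Markov's inequality, the event
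$$\mathcal G=\{\nu\le10\sigma,\ \|Q\bar{\mathbf x}\|\le\sigma\}$$
has probability at least $0.9$.

The residuals of the round are $r_i=\rho_i+\mathbf a_i^T\mathbf w$. Let $q(\theta_0)=d/(32m)$, so that $0<\theta_0\le\sqrt{2\log m}$. By (5) and Lemma 5(i),
$$\#\{i:|\mathbf a_i^T\mathbf w|>(1+\delta)\nu\theta_0\}\le d/4.\tag{11}$$
Define $\Theta=K\sigma/2+(1+\delta)\nu\theta_0$.

**Step 5: with conditional probability at least $0.8$, at least $d$ rows of $B$ have $|r_i|\ge\Theta$.**

Suppose first that $\nu\le\sigma/\sqrt{\log m}$. Then $(1+\delta)\nu\theta_0\le2\sigma\le K\sigma/4$. By (11), all but $d/4$ rows of $B$ have $|r_i|\ge3K\sigma/4\ge\Theta$. This suffices because $|B|\ge2d$.

Suppose next that $\nu>\sigma/\sqrt{\log m}$ and that $\mathcal G$ holds. Put
$$\mathbf v=\mathbf w/\|\mathbf w\|,\qquad\xi_i=\operatorname{sign}\rho_i,\qquad\theta=\max\{\theta_0-K/40,\,0\}.$$
If $i\in B$ and $\xi_i\mathbf y_i^T\mathbf v>\theta$, then
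$$|r_i|\ge K\sigma+(1-\delta)\nu\theta\ge\Theta+\frac{K\sigma}2-\nu\Big(2\delta\theta_0+\frac K{40}\Big)\ge\Theta .$$
The last inequality uses $\nu\le10\sigma$, $2\delta\theta_0\le1$ and $K\ge40$.

Let $F$ be the set of outcomes in this second case for which fewer than $d$ rows of $B$ satisfy $\xi_i\mathbf y_i^T\mathbf v>\theta$. It remains to prove that $\mathbb P(F)\le1/m$.

We first check that
$$p^2q(\theta)m\ge4d.\tag{12}$$
If $\theta=0$, this follows from $p\gtrsim\log^{-3/2}m$ and $d\le m/n$. If $\theta>0$, we use $q(\theta+t)\le e^{-t^2/2}q(\theta)$. This gives
$$p^2q(\theta)m\ge\frac{e^{K^2/3200}}{2^{13}K^6}\,d,$$
which is at least $4d$ because $K$ is large. So Lemma 5(ii) applies, with $\eta\gtrsim\log^{-5/2}m$.

Fix a unit vector $\mathbf v'$. An outcome in $F$ with $|\mathbf v^T\mathbf v'|>\eta$ satisfies
$$|\tilde{\mathbf w}^T\mathbf v'|\ge\eta\|\mathbf w\|-\sigma\gtrsim\sigma\sqrt n/\log^3m .$$
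By Lemma 4 and (10), such outcomes have total probability at most $3\exp(-c'\sqrt n/\log^{7/2}m)$ for an absolute $c'>0$. This is at most $m^{-2}$, since $n\ge C\log^9m$.

Suppose that $\mathbb P(F)>1/m$. We can then choose, one at a time, $L\le m$ outcomes in $F$ whose directions $\mathbf v$ have pairwise inner products at most $\eta$ in absolute value. By Lemma 5(ii) and (12), one of these outcomes has at least $pq(\theta)m/4\ge d$ rows $i\in B$ with $\xi_i\mathbf y_i^T\mathbf v>\theta$. This contradicts the definition of $F$.

**Step 6: progress.** On the event of Step 5, every row of the deleted set $D$ has $|r_i|\ge\Theta$. By (11), at most $d/4$ of these rows have $|\rho_i|<K\sigma/2$. At most $2g\le d/4$ of them lie in $T$.

So at least $d/2$ rows of $D\setminus T$ have $|\rho_i|\ge K\sigma/2\ge\lambda/2$. Using $\bar{\mathbf x}$ and $T\setminus D$ in the definition of $\Phi(R\setminus D)$ gives
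$$\Phi(R\setminus D)\le\Phi(R)-d\lambda^2/8 .$$
The unconditional probability of this event is at least $\frac34\cdot0.8>\frac12$. ∎

*Proof of Theorem 2.* Consider the first $W_0$ rounds. In each of them Lemma 1 or Lemma 2 applies. Call a round *productive* if the event in the applicable lemma occurs. Conditionally on the past, this has probability at least $1/2$.

Suppose that a corrupted row survives these rounds. Then fewer than $2s/g$ productive rounds are covered by Lemma 1.

Next consider the productive rounds covered by Lemma 2 that have a given level $\lambda$. At the first of them $\Phi\le8\Psi(\lambda)$. Each of them lowers $\Phi$ by at least $d\lambda^2/8$, and $\Phi$ never increases. So there are at most $64\Psi(\lambda)/(d\lambda^2)$ such rounds. Summing over powers of two,
$$\sum_\lambda\frac{\Psi(\lambda)}{\lambda^2}=\sum_{i\in I}\epsilon_i^2\sum_{\lambda\ge|\epsilon_i|/4}\lambda^{-2}\le\frac{64s}3 .$$
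By (7), the total number of productive rounds is therefore less than
$$\frac{2s}g+\frac{1400s}d\le\frac{1500cm}d\le\frac{W_0}4,$$
provided that $c\le\gamma/12000$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-W_0/8}$. That bound is below $0.01$ because $d\le cm$.

Further rounds cannot undo success, and any $n$ rows of $A$ are almost surely independent. ∎

### A.5. Lower bounds

For a sequence $J=(j_1,\dots,j_k)$ and a row $l$, let $\mathbf w^{(l)}$ be the RK iterate along $J$, started at $\mathbf 0$, with the coordinate vector $\mathbf e_l$ as right-hand side. Put $\mathbf r^{(l)}=A\mathbf w^{(l)}-\mathbf e_l$. If $l$ does not occur in $J$, then $\mathbf r^{(l)}=-\mathbf e_l$.

**Lemma 6.** *Almost surely, for every $J$ and every $l$ occurring in $J$, the vector $\mathbf r^{(l)}$ has at most $n$ zero entries, and its nonzero entries have distinct absolute values.*

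*Proof.* All the quantities involved are real analytic on the connected manifold $(S^{n-1})^m$. Each is therefore either identically zero or almost surely nonzero.

If $\mathbf a_l$ is orthogonal to all other rows, then $\mathbf w^{(l)}=\mathbf a_l$. So $\mathbf w^{(l)}\ne\mathbf 0$ almost surely. Any $n$ rows are almost surely independent, so at most $n-1$ entries with $i\ne l$ vanish.

Suppose that $r_i^{(l)}\equiv\pm r_{i'}^{(l)}$ for some $i\ne i'$. We may assume $i\ne l$. Replacing $\mathbf a_i$ by $-\mathbf a_i$ leaves $\mathbf w^{(l)}$ and $r_{i'}^{(l)}$ unchanged, but reverses the sign of $r_i^{(l)}$. Hence both entries vanish identically. ∎

**The construction.** Given a ranking of the $m$ rows, corrupt the row of rank $j\le s$ by $\Lambda^{s+1-j}$. By linearity, the residual after a round with sample $J$ is
$$-AQ\mathbf x^*+\sum_{l'\in I}\epsilon_{l'}\mathbf r^{(l')}.$$
Let $l$ be the sampled row of smallest rank, and suppose that its rank is at most $s$. For fixed $A,\mathbf x^*,k$ there are finitely many rankings and samples. So for a single sufficiently large $\Lambda\ge\|\mathbf x^*\|$, the residuals always appear in the following decreasing order of magnitude:

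1. the rows ranked before $l$, in rank order;
2. the other rows with $r_i^{(l)}\ne0$, in decreasing order of $|r_i^{(l)}|$;
3. at most $n$ remaining rows.

In all three methods, each selection is made from at least $n+d$ candidates. The third group is therefore never selected. So the selection depends on the ranking only through the ordered list of rows up to and including $l$.

Call this selection rule the *limiting rule*. It makes sense whatever the rank of $l$ is. It agrees with the actual method as long as every round samples a row of rank at most $s$. We bound the success probability for a uniformly random ranking. Some fixed ranking then satisfies the same bound.

*Proof of Theorem 3.* Rank the rows in increasing order of independent standard exponential clocks $E_1,\dots,E_m$, and run MRKwR with the limiting rule. Let $R_w$ be the set of rows at the start of round $w$, and let $S_w$ be the set of rows sampled in that round. Put
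$$U_0=0,\qquad U_w=\max\Big\{U_{w-1},\ \min_{i\in S_w}E_i\Big\}.$$
The first $w$ rounds depend only on the clocks with $E_i\le U_w$. Condition on those rounds and those clocks. By memorylessness, the other clocks exceed $U_w$ by independent standard exponentials. Hence
$$\mathbb E(U_w-U_{w-1})\le\mathbb E\,|S_w|^{-1}.$$

Let $M=|R_w|$, and order $R_w$ uniformly at random, independently of everything else. Given the sample, $|S_w|^{-1}$ is the probability that the first sampled index is the least element of $S_w$. Thus
$$\mathbb E\,|S_w|^{-1}=\frac1M\sum_{r=1}^M\Big(\frac rM\Big)^{k-1}\le\frac1k+\frac1M .$$
Summing over $M=N+d,\dots,N+Wd$ gives $\mathbb EU_W\le W/k+\log(m/N)/d$.

Let $V$ be the larger of $U_W$ and the smallest clock among the $N$ surviving rows. By memorylessness again, $\mathbb EV\le\mathbb EU_W+1/N$.

Let $E_{(s)}$ be the $s$th smallest clock. If $V\le E_{(s)}$, then the actual method follows the limiting rule and a corrupted row survives. The number of clocks below $s/(2m)$ has mean and variance at most $s/2$. By Chebyshev's inequality,
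$$\mathbb P\big(E_{(s)}<s/(2m)\big)\le2/s\le2m/(sN).$$
By Markov's inequality, the success probability is therefore at most
$$\frac{2m}s\Big(\mathbb EV+\frac1N\Big)\le\frac{2m}s\Big(\frac Wk+\frac{\log(m/N)}d+\frac2N\Big).$$
If $Wd\le m/2$, the last bracket is at most $m/(2dk)+3/d$. This gives the second bound. ∎

*Proof of Theorem 4.* Let $h=\lfloor s/2\rfloor$. Except with probability $W(1-h/m)^k$, every round samples a row of rank at most $h$. In that event the set of surviving rows is determined by the samples and by the first $h$ rows of the ranking. This set has at least $N$ elements.

If it contains one of those $h$ rows, the method fails. Otherwise, note that the other $s-h\ge s/2$ corrupted rows form a uniformly random subset of the remaining $m-h$ rows. They all miss the surviving set with probability at most $(1-N/m)^{s/2}$. Adding the two probabilities proves the theorem. ∎
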